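# WELL-CONDITIONED LOW-RANK MATRIX COMPLETION WITHOUT OVERSAMPLING VIA ADAPTIVE PIVOT AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local rate of iterative hard thresholding (IHT) for matrix completion is set by a condition number that depends on which entries are observed. This paper asks how small that number can be when the number of observations equals the number of degrees of freedom. For an incoherent $n\times n$ matrix of fixed rank $r$, the classical cross pattern gives order $n^2$. First, we show that every matrix has a pattern of the same size with condition number $O(n)$, which is optimal in rank one. For $r\ge2$ and bounded random factors, we then give an adaptive sampling scheme whose condition number is polynomial in $r$ and independent of $n$. IHT thus converges locally at a dimension-free rate without a single redundant observation. We also prove that adaptivity is necessary for this.

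**Index Terms**— Matrix completion, Iterative hard thresholding, Adaptive sampling, Cross approximation, Expander graphs.

## 1. INTRODUCTION

In low-rank matrix completion, a matrix $M\in\mathbb R^{m\times n}$ of rank $r$ must be recovered from its entries on a pattern $\mathcal S$ [1]. IHT does this by alternating a gradient step with the best rank-$r$ approximation $\mathcal P_r$ [2]:
$$X^{(k)}=\mathcal P_r\big(X^{(k-1)}-\alpha[X^{(k-1)}-M]_{\mathcal S}\big).\tag{1}$$
With $\alpha=1$ its local rate is $1-\sigma^2$, where $\sigma$ is a singular value determined by $M$ and $\mathcal S$ [3]. Vu and Raich [4] improved the rate to $1-\sigma$ with a Nesterov variant, NAG-IHT. These results take $\mathcal S$ as given and require only $\sigma>0$. This is possible as soon as $|\mathcal S|$ reaches the number of degrees of freedom, $d=r(m+n-r)$.

It is natural to ask how fast IHT can be when exactly $d$ entries are observed and we may choose them. Uniform sampling does not reach this regime. At fixed rank it needs a logarithmic factor more entries [5], and at proportional rank the predicted rate degenerates to 1 as $|\mathcal S|$ approaches $d$ [6]. The standard pattern of size $d$ is a cross of $r$ rows and $r$ columns [7]. To our knowledge it has the best available guarantee, yet on incoherent matrices its condition number has order $mn$ however the rows and columns are selected.

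We show that this loss can be avoided. We make three contributions: (i) every rank-$r$ matrix with $m\ge n$ has a pattern of size $d$ with $1/\sigma\le3(r+1)\sqrt m$; (ii) for square matrices with bounded random factors and $r\ge2$, an adaptive algorithm reads exactly $d$ entries and attains a condition number independent of the dimension; (iii) both results have the optimal dependence on the dimensions, and (ii) fails in rank one or without adaptivity. Proofs are in the appendices.

## 2. PRELIMINARIES

Throughout, $m\ge n>r$. The matrix $Z_{\mathcal S}$ agrees with $Z$ on $\mathcal S$ and is zero elsewhere, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Definition 1.** *Let $M=U_1\Sigma_1V_1^T$ be a compact SVD, and let $[U_1\ U_2]$ and $[V_1\ V_2]$ be orthogonal. The tangent space at $M$ is the $d$-dimensional space*
$$\mathcal T=\{AV_1^T+U_1B^T: A\in\mathbb R^{m\times r},\ B\in\mathbb R^{n\times r}\}.$$
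*The coherence $\mu$ is the least number such that the rows of $U_1$ and $V_1$ have squared norms at most $\mu r/m$ and $\mu r/n$, respectively.*

**Definition 2.** *Let $\sigma^2$ and $L$ be the best constants in*
$$\sigma^2\|Z\|_F^2\le\|Z_{\mathcal S}\|_F^2\le L\|Z\|_F^2\qquad(Z\in\mathcal T).$$
*The condition number is $\kappa=L/\sigma^2$, with $\kappa=\infty$ if $\sigma=0$. A pattern is minimal if $|\mathcal S|=d$.*

For $|\mathcal S|\ge d$, this $\sigma$ is the quantity $\sigma_{\min}(S_c(V_2\otimes U_2))$ of [4], where $S_c$ selects the unobserved entries. Indeed, both squares equal $1-\|P_{\mathcal S^c}P_{\mathcal T}\|^2$, where $P$ denotes orthogonal projection.

**Definition 3.** *Let $K\ge r\ge2$. The law of $v\in\mathbb R^r$ is $K$-regular if*

*(a) $\mathbb E\|v\|^2\le K^2$;*

*(b) every orthogonal projection of $v$ onto a line or a plane has density at most $K$;*

*(c) $\mathbb P(\|v\|\le K,\ Qv\in D)\ge\operatorname{area}(D)/K$ for every $2\times r$ matrix $Q$ with orthonormal rows and every Borel subset $D$ of the disc of radius $1/K$ about $0$.*

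*The matrix $M$ has $K$-regular factors if $M_{ij}=u_i^Tv_j$, where all the vectors are independent, the $u_i$ share one $K$-regular law, and the $v_j$ share one.*

Regularity persists when $K$ increases. The Gaussian factors used in the experiment of [4] are regular with $K=\max(r,20)$. Factors with independent entries uniform on $[-1,1]$ are regular with $K=O(r)$, by the density bounds for isotropic log-concave laws [8].

## 3. BACKGROUND

### 3.1. Conditioning and the local rate of IHT

**Theorem 1.** *(Rephrased from [3, 4]) We have $\mathcal P_r(M+\Delta)=M+P_{\mathcal T}\Delta+O(\|\Delta\|_F^2)$. If $\sigma>0$, then NAG-IHT with momentum $(1-\sigma)/(1+\sigma)$ converges locally to $M$ at asymptotic rate $1-\sigma$.*

The expansion also covers other step sizes in (1). The error $E$ of a rank-$r$ iterate lies in $\mathcal T$ up to second order, and the next error is $P_{\mathcal T}(E-\alpha E_{\mathcal S})+O(\|E\|_F^2)$. On $\mathcal T$, the map $E\mapsto P_{\mathcal T}E_{\mathcal S}$ is self-adjoint with spectrum in $[\sigma^2,L]$. Hence $\alpha=1/L$ gives the local rate $1-1/\kappa$.

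For a minimal pattern, $1/\sigma$ is also the largest first-order amplification of errors in the observed entries. It therefore matters whichever algorithm computes the completion.

### 3.2. Cross patterns versus oversampled patterns

For the cross formed by $r$ rows $I$ and $r$ columns $J$, we have $L=1$ and $S_c(V_2\otimes U_2)=V_{2,J^c}\otimes U_{2,I^c}$, where the second subscript selects rows. Complementary square blocks of an orthogonal matrix have the same least singular value, so
$$\sigma=\sigma_{\min}(U_{1,I})\,\sigma_{\min}(V_{1,J})\le\frac{\mu r}{\sqrt{mn}}.\tag{2}$$
Maximum-volume selection gives $\sigma\ge1/(r\sqrt{mn})$ [7]. Sharper selection theorems, such as the recent one for $r=2$ [9], cannot overcome (2). General subset selection gives $\sigma^2$ of order $d/(mn)$, but needs a constant factor more than $d$ entries [10].

The adaptive method of [11] reads entire columns, which forces $L=1$. Sequential methods recover one row or column at a time [12], and Ruchansky, Crovella and Terzi [13] stabilize them with additional queries. Our scheme is also sequential, but makes no additional query.

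In the related setting of graph rigidity [14], Lew, Nevo, Peled and Raz [15] construct bounded-degree frameworks with a constant spectral gap, using a constant fraction of extra edges. Their minimally rigid example with a constant gap has vertices adjacent to all others.

### 3.3. Two existence theorems

We use two results from the theory of interlacing families. The first is the higher-rank form, due to Cohen and to Brändén, of the theorem of Marcus, Spielman and Srivastava [16].

**Theorem 2.** *(Rephrased from [17]) Let $X_i$ be finitely many independent, finitely supported, positive semidefinite random matrices with $\sum_i\mathbb EX_i\preceq\mathrm{Id}$ and $\mathbb E\operatorname{tr}X_i\le\eta$. Then $\|\sum_iX_i\|\le(1+\sqrt\eta)^2$ with positive probability.*

**Theorem 3.** *(Rephrased from [18]) For every $N$, some sum $H_N$ of 256 permutation matrices of size $N$ has norm at most $2\sqrt{255}<32$ on the vectors whose coordinates sum to zero.*

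## 4. DESIGNING MINIMAL PATTERNS

We first improve on the cross for every matrix. We then remove the dependence on the dimension for random factors.

### 4.1. A pattern for every matrix

**Theorem 4.** *Every rank-$r$ matrix has a minimal pattern with*
$$\sigma\ge\frac1{3(r+1)\sqrt m}.$$

The pattern keeps the $r$ full rows of a cross, but lets each other row use its own $r$ columns. No incoherence is assumed. By Theorem 1, NAG-IHT then needs $O(r\sqrt m)$ iterations per digit asymptotically. By (2), any cross needs order at least $\sqrt{mn}/(\mu r)$.

### 4.2. An adaptive scheme with a dimension-free condition number

Full rows force $L=1$, so further progress requires few observations in every row and column. We build such a pattern sequentially.

Read the leading $r\times r$ block and normalize the factorization so that $u_1,\dots,u_r$ are the standard basis. Then $v_1,\dots,v_r$ are known. To *attach* a fresh column to $r$ known rows with independent vectors, read its entries in these rows and solve for $v_j$. Fresh rows are attached to known columns in the same way. Once everything is attached, exactly $r^2+r(m-r)+r(n-r)=d$ entries have been read.

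A *pivot* $x=(I,J)$ is a fully observed invertible $r\times r$ block. Attaching to $x$ means attaching a column to $I$ or a row to $J$.

Each pivot fixes a basis for the factors, and errors in the entries perturb these bases. A perturbation common to all pivots leaves the matrix unchanged, so only differences between pivots do harm. We therefore make each new pivot inherit the average perturbation of many older ones. Averaging along layered expanders is familiar from reliable broadcasting [19]. Here the difficulty is to form an average when every linear system is square.

Put $\Gamma=K^{30}$, $\gamma=\Gamma^{-8}$ and $\epsilon=K^{-C_0}$, where $C_0$ is a large absolute constant. The following tests examine a stream of freshly attached vectors, ignoring those of norm above $\Gamma$.

- **Basis** collects $r$ vectors. It accepts them if their least singular value is at least $\gamma$, and otherwise starts again.
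- **Plane**$(\phi)$ collects $r-1$ vectors with $|\phi^Tv|\le\epsilon\|\phi\|$. It accepts them if their projections onto $\phi^\perp$ have least singular value at least $\gamma$, and otherwise starts again.
- **Ratio**$(\phi,\psi)$ accepts the first vector with $|\xi^Tv|\le\epsilon$ and $\xi'^Tv\ge1/(4\Gamma)$. Here $(\xi,\xi')$ is the Gram–Schmidt orthonormalization of $(\phi,\psi)$.

Rejected rows and columns stay attached, so no entry is wasted.

The operation **Graft**$(x,j,\phi)$ attaches columns to $x$ until Plane$(\phi)$ accepts. It lets $J$ consist of the known column $j$ followed by the accepted columns. It then attaches rows to $J$ until Basis accepts a set $I$, and returns the pivot $(I,J)$.

**Algorithm 1** Midpoint$(x,x')$

1. Attach columns to $x'$ until Basis accepts $j_1,\dots,j_r$. Let $\psi_1,\dots,\psi_r$ be the basis dual to $v_{j_1},\dots,v_{j_r}$. Put $j_{r+1}=j_1$, $\psi_{r+1}=\psi_1$ and $x_0=x$.
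2. For $k=1,\dots,r$:
   - $y=\mathrm{Graft}(x_{k-1},j_k,\psi_k+\psi_{k+1})$;
   - attach columns to $y$ until $\mathrm{Ratio}(\psi_k+2\psi_{k+1},\psi_k)$ accepts $j'$;
   - $x_k=\mathrm{Graft}(x_{k-1},j',\psi_k)$.
3. Return $x_r$.

**Algorithm 2** Pivot Averaging

1. Read the leading $r\times r$ block. It is the only pivot of level 0.
2. For $\ell=0,1,\dots$, with $N=2^\ell$:
   - Each row of $H_N$ lists 256 pivots of level $\ell$, with multiplicity. Open four *tasks* per row. A task merges its list by a complete binary tree of 255 Midpoint calls.
   - Run the tasks in rounds, one attachment per unfinished task per round, until $2N$ have finished. Their outputs form level $\ell+1$. Abandon the other tasks.
   - Leave the loop as soon as a fresh row or column is requested and none remains.
3. Let $h$ be the last complete level. Attach the remaining rows and columns to its pivots, spreading each as evenly as possible.

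The algorithm needs only $m,n,r,K$ and the entries it has read. Our main result is the following.

**Theorem 5.** *There is an absolute constant $C$ such that the following holds. Let $M$ have $K$-regular factors, and put $\rho=\max_{i,j}\{1,\|u_i\|,\|v_j\|\}$. With probability at least $1-1/K$, Algorithm 2 produces a minimal pattern such that*

*(i) $M$ is the only matrix of rank at most $r$ with the observed entries;*

*(ii) each row has at most $K^C$ observed entries, and each column at most $K^Cm/n$;*

*(iii) for every $Z\in\mathcal T$,*
$$\frac{\|Z\|_F^2}{K^C\rho^2m}\le\|Z_{\mathcal S}\|_F^2\le\frac{K^C\rho^2}{n}\|Z\|_F^2 .$$

*In particular, $\kappa\le K^{2C}\rho^4m/n$.*

Take $m=n$ and factor entries uniform on $[-1,1]$. Then $\kappa\le(r/\delta)^{O(1)}$ with probability at least $1-\delta$, so IHT with step $1/L$ has a local rate bounded away from 1 uniformly in $n$. For Gaussian factors the bound acquires a factor $\log^2n$.

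## 5. OPTIMALITY RESULT

**Theorem 6.** *Let $\mathcal S$ be minimal.*

*(i) If $\sigma>0$, then $\sigma^2\le\mu r(r+1)/m$ and $L\ge r/n$. Hence $\kappa\ge m/((r+1)\mu n)$.*

*(ii) If $r=1$, then $\kappa\ge n/\mu-1/2$.*

*(iii) Fix $r\ge2$ and two regular laws for the factors, and let $m=n\to\infty$. If $\mathcal S$ is chosen independently of $M$, then $\kappa\ge n^{1/(5r)}$ with probability tending to 1.*

By (i), Theorems 4 and 5 have the correct dependence on both $m$ and $n$ when $r$, $K$, $\mu$ and $\rho$ are bounded. By (ii), Theorem 4 also gives the optimal order of $\kappa$ for incoherent square matrices of rank one. Parts (ii) and (iii) show that a bounded condition number requires both $r\ge2$ and adaptivity.

**Table 1.** Minimal patterns for $n\times n$ matrices of fixed rank and bounded coherence.

| Pattern | Applies to | $1/\sigma$ | $\kappa$ |
|---|---|---|---|
| Best cross [7] | every matrix | $\Theta(n)$ | $\Theta(n^2)$ |
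| Theorem 4 | every matrix | $\Theta(\sqrt n)$ | $\Theta(n)$ |
| Algorithm 2 | bounded regular factors, $r\ge2$ | $\Theta(\sqrt n)$ | $\Theta(1)$ |

## 6. CONCLUSION AND FUTURE WORK

We determined how the best condition number of a minimal pattern scales with the dimension. For square matrices with bounded random factors, it grows linearly in rank one and stays bounded in every higher rank.

The results are theoretical. Theorem 4 is an existence statement, the exponent in Theorem 5 is large, and Algorithm 2 selects its pattern from exact entries. The optimal dependence on $r$, practical constants, and selection from noisy entries remain open.

## 7. REFERENCES

[1] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[2] P. Jain, R. Meka, and I. Dhillon, "Guaranteed rank minimization via singular value projection," in *NIPS*, 2010.

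[3] E. Chunikhina, R. Raich, and T. Nguyen, "Performance analysis for matrix completion via iterative hard-thresholded SVD," in *IEEE SSP*, 2014.

[4] T. Vu and R. Raich, "Accelerating iterative hard thresholding for low-rank matrix completion via adaptive restart," in *IEEE ICASSP*, 2019.

[5] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[6] T. Vu, E. Chunikhina, and R. Raich, "On asymptotic linear convergence rate of iterative hard thresholding for matrix completion," arXiv:2112.14733.

[7] S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin, "A theory of pseudoskeleton approximations," *Linear Algebra Appl.*, vol. 261, 1997.

[8] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[9] R. Sengupta and M. Pautov, "On the submatrices with the best-bounded inverses," arXiv:2604.05944.

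[10] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[11] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *NIPS*, 2013.

[12] R. Meka, P. Jain, and I. Dhillon, "Matrix completion from power-law distributed samples," in *NIPS*, 2009.

[13] N. Ruchansky, M. Crovella, and E. Terzi, "Matrix completion with queries," in *KDD*, 2015.

[14] A. Singer and M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," *SIAM J. Matrix Anal. Appl.*, vol. 31, 2010.

[15] A. Lew, E. Nevo, Y. Peled, and O. Raz, "Rigidity expander graphs," *Combinatorica*, vol. 45, 2025.

[16] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[17] P. Brändén, "Hyperbolic polynomials and the Kadison–Singer problem," arXiv:1809.03255.

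[18] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *SIAM J. Comput.*, vol. 47, 2018.

[19] A. Makur, E. Mossel, and Y. Polyanskiy, "Broadcasting on random directed acyclic graphs," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[20] M. Dereziński and M. Warmuth, "Unbiased estimates for linear regression via volume sampling," in *NIPS*, 2017.

## APPENDIX A. PROOF OF THEOREM 4

Choose $r$ rows $I$ maximizing $|\det U_{1,I}|$, and let $c_i^T$ be the rows of $U_1U_{1,I}^{-1}$. By Cramer's rule their entries have modulus at most 1, so $\|c_i\|^2\le r$. For $Z\in\mathcal T$ with rows $z_i^T$, let $R\in\mathbb R^{n\times r}$ have columns $z_i$, $i\in I$. Writing $Z=AV_1^T+U_1B^T$ shows that $z_i-Rc_i$ lies in the range of $V_1$.

For an $r$-set $J$ with $V_{1,J}$ invertible, let $S_J$ select the coordinates in $J$. Put $\Pi_J=V_1V_{1,J}^{-1}S_J$ and $Q_J=\mathrm{Id}-\Pi_J$. These are complementary nonzero projections, so they have equal norms. Since $Q_JV_1=0$,
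$$\|z_i\|\le\|Q_JRc_i\|+\|Q_J\|\,\|S_Jz_i\|.\tag{3}$$

Draw $J$ with probability $(\det V_{1,J})^2$. We recall a known estimate for this law [20]. The vector $Q_Jy$ vanishes on $J$, and for $j\notin J$ the Schur complement formula gives
$$|(Q_Jy)_j\det V_{1,J}|=|\det[V_1\ y]_{J\cup\{j\}}|.$$
Each $(r+1)$-set arises at most $r+1$ times, so the Cauchy–Binet formula yields $\mathbb E\|Q_Jy\|^2\le(r+1)\|y\|^2$.

For $i\notin I$, draw independent copies $J_i$ and form the block-diagonal matrices
$$X_i=\operatorname{diag}\big(c_ic_i^T\otimes Q_{J_i}^TQ_{J_i},\ \|Q_{J_i}\|^2e_ie_i^T\big).$$
With $\Lambda=(r+1)^2m$, we have $\sum_i\mathbb EX_i\preceq\Lambda\,\mathrm{Id}$ and $\mathbb E\operatorname{tr}X_i\le(r+1)\mathbb E\|Q_J\|_F^2\le\Lambda$. By Theorem 2, some choice of the $J_i$ has $\|\sum_iX_i\|\le4\Lambda$.

Observe the rows $I$ fully, and each other row $i$ on $J_i$. This pattern has $d$ entries. The vector $\big(\operatorname{vec}R,(\|S_{J_i}z_i\|)_{i\notin I}\big)$ has norm $\|Z_{\mathcal S}\|_F$. Evaluating the quadratic form of $\sum_iX_i$ on it and using (3),
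$$\|Z\|_F^2\le\|R\|_F^2+8\Lambda\|Z_{\mathcal S}\|_F^2\le9\Lambda\|Z_{\mathcal S}\|_F^2.\qquad\blacksquare$$

## APPENDIX B. PROOF OF THEOREM 5

Write $a\lesssim b$ if $a\le K^cb$ for an absolute constant $c$, and $O^*(b)$ for a term of norm $\lesssim b$. Since $K\ge r\ge2$, this absorbs constants and fixed powers of $r$. In Section B.2 the exponents do not depend on $C_0$, which is fixed there.

### B.1. Normalization

We use the following fact twice. If each vector of a basis of size at most $r$ is at distance at least $t$ from the span of the others, then the least singular value is at least $t/\sqrt r$. This holds because the dual vectors have norms at most $1/t$.

Call $r$ vectors *good* if their matrix and its inverse have norm at most $K^{10}$. For independent $K$-regular vectors, each of the above distances is below $K^{-9}$ with probability at most $2K^{-8}$, by (b). Together with (a) and Markov's inequality, this shows that they fail to be good with probability at most $3K^{-7}\le1/(20K)$.

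Split the $u_i$ into $\lfloor m/r\rfloor$ consecutive groups of size $r$, and likewise the $v_j$. By Markov's inequality, the following hold on both sides except with probability $2/(5K)$: the first group is good, at least half of the groups are good, and the mean squared norm is at most $20K^3$. The good groups bound the two Gram matrices from below. Hence
$$\sum_i\|u_i\|^2\lesssim m,\qquad\sum_j\|v_j\|^2\lesssim n,\qquad\mu\lesssim\rho^2.\tag{4}$$

Condition only on the two first groups, and assume they are good. Let $U_0$ have rows $u_1^T,\dots,u_r^T$. The algorithm works with $U_0^{-T}u_i$ and $U_0v_j$, which we now rename $u_i$ and $v_j$. Their norms are $\lesssim\rho$, and (4) is preserved.

The remaining vectors are independent and $\Gamma$-regular. To check (b) and (c), write $QU_0=FQ'$, where $Q'$ has orthonormal rows and the square matrix $F$ has singular values in $[K^{-10},K^{10}]$, and change variables. The same applies to $U_0^{-T}$.

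### B.2. Midpoint forms an average

Every $Z\in\mathcal T$ can be written as $Z_{ij}=a_i^Tv_j-u_i^Tb_j$. Let $U_I,A_I$ have rows $u_i^T,a_i^T$ for $i\in I$, and let $V_J,B_J$ have columns $v_j,b_j$ for $j\in J$. For a pivot $x=(I,J)$, define
$$G_x=U_I^{-1}A_I.$$
For every column $j$ and row $i$,
$$b_j=G_xv_j-U_I^{-1}Z_{I,j},\qquad a_i^T=(u_i^TB_J+Z_{i,J})V_J^{-1}.\tag{5}$$
Replacing $(a_i,b_j)$ by $(a_i-G^Tu_i,\ b_j-Gv_j)$ leaves $Z$ unchanged and subtracts $G$ from every $G_x$.

**Lemma 1.** *For a sufficiently large absolute $C_0$, all matrices $U_I,V_J$ formed by Graft within Midpoint$(x,x')$, and their inverses, have norm $\lesssim1$, whatever the inputs.*

*Suppose that the inputs satisfy such a bound too. Let $\zeta$ be the Euclidean norm of $Z$ on the entries read during the call. Then the output satisfies*
$$G_{x_r}=G_x\Theta+G_{x'}(\mathrm{Id}-\Theta)+O^*(\zeta),\qquad\|\Theta-\tfrac12\mathrm{Id}\|\le\tfrac1{200}.\tag{6}$$
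*Even if the call is abandoned, every row and column it attaches satisfies*
$$\|a_i\|,\ \|b_j\|\lesssim\rho\,(\|G_x\|_F+\|G_{x'}\|_F+\zeta).\tag{7}$$

*Proof.* Consider a call $y=\mathrm{Graft}(z,j,\phi)$ with $\|v_j\|\le\Gamma$ and $\|\phi\|\lesssim|\phi^Tv_j|$. Projecting the last $r-1$ columns of $V_J$ onto $\phi^\perp$ changes $V_J$ by $O^*(\epsilon)$. In an orthonormal basis starting with $\phi/\|\phi\|$, the resulting matrix is block triangular. Its inverse has norm $\lesssim1$ and first row $\phi^T/(\phi^Tv_j)$. For large $C_0$, therefore, $\|V_J^{-1}\|\lesssim1$, and the first row $\hat\phi^T$ of $V_J^{-1}$ satisfies
$$\hat\phi=\phi/(\phi^Tv_j)+O^*(\epsilon).\tag{8}$$
The bounds on $U_I$ come from the Basis test.

By (5), $G_yv_l=b_l+O^*(\zeta)$ for every $l\in J$, and $b_l=G_zv_l+O^*(\zeta)$ for $l\in J\setminus\{j\}$. Hence
$$G_y-G_z=(b_j-G_zv_j)\hat\phi^T+O^*(\zeta).\tag{9}$$

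Now consider step $k$ of Algorithm 1. All dual vectors have norm at most $1/\gamma$. The first graft meets the hypothesis above, because $(\psi_k+\psi_{k+1})^Tv_{j_k}=1$.

For the second graft, put $w=v_{j'}$ and let $\xi,\xi'$ be as in the Ratio test. The vector $q=v_{j_k}-v_{j_{k+1}}/2$ has $\xi^Tq=0$, $\psi_k^Tq=1$ and $\|q\|\le2\Gamma$. Thus $\psi_k^T\xi'\ge1/(2\Gamma)$, and for large $C_0$,
$$\psi_k^Tw\ge\frac1{8\Gamma^2}-\frac\epsilon\gamma\ge\frac1{16\Gamma^2}.$$
So the second graft meets the hypothesis too. The Ratio test also gives
$$(\psi_k+\psi_{k+1})^Tw=\tfrac12\psi_k^Tw+O^*(\epsilon).\tag{10}$$

Let $\hat\phi,\hat\psi$ be the vectors (8) of the two grafts, and put $D_k=G_{x'}-G_{x_k}$. Column $j_k$ is attached to $x'$, and column $j'$ to $y$. Applying (5) and (9) twice,
$$G_y-G_{x_{k-1}}=D_{k-1}v_{j_k}\hat\phi^T+O^*(\zeta),$$
$$G_{x_k}-G_{x_{k-1}}=D_{k-1}v_{j_k}(\hat\phi^Tw)\hat\psi^T+O^*(\zeta).$$
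By (8) and (10), it follows that
$$D_k=D_{k-1}\Theta_k+O^*(\zeta),\qquad\Theta_k=\mathrm{Id}-\tfrac12v_{j_k}\psi_k^T+O^*(\epsilon).$$

With $W=[v_{j_1}\cdots v_{j_r}]$, we have $W^{-1}\Theta_kW=\mathrm{Id}-\frac12e_ke_k^T+O^*(\epsilon)$. For large $C_0$ this has norm at most $1+1/r$. Consequently all products of consecutive $\Theta_k$ have norm $\lesssim1$, and
$$\Theta:=\Theta_1\cdots\Theta_r=\tfrac12\mathrm{Id}+O^*(\epsilon).$$
Fix $C_0$ so that the preceding requirements hold, the last error is at most $1/200$, and $\epsilon\le1/(2\Gamma)$. Then $D_r=D_0\Theta+O^*(\zeta)$, which is (6).

The same recursions show that every intermediate pivot has $\|G\|_F\lesssim\|G_x\|_F+\|G_{x'}\|_F+\zeta$, using only entries read before its creation. Now (7) follows from (5), because the columns in each set $J$ have norm at most $\Gamma$. $\blacksquare$

All attachments therefore solve invertible systems. Any completion of rank at most $r$ has a factorization with the same normalization, and the attachments determine its vectors one by one. This proves (i).

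### B.3. The last level is large

**Lemma 2.** *There is $\tau\lesssim1$ such that, except with probability $1/(2K)$, no level lasts more than $\tau$ rounds.*

*Proof.* By (c), a fresh vector is collected by Basis with probability at least $\Gamma^{-3}$. It is collected by Plane with probability at least $2\epsilon/\Gamma^2$, and accepted by Ratio with probability at least $\epsilon/(2\Gamma^2)$. For the last two bounds, use the rectangles $[-\epsilon,\epsilon]\times[-\frac1{2\Gamma},\frac1{2\Gamma}]$ and $[-\epsilon,\epsilon]\times[\frac1{4\Gamma},\frac1{2\Gamma}]$.

Let $\xi$ be a unit vector, orthogonal to $\phi$ in the case of Plane. By (b), a collected vector has $|\xi^Tv|\le t$ with conditional probability at most $2\Gamma^4t$. For Plane, the factors $\epsilon$ cancel in this estimate. Take $t=\Gamma^{-5}/4$ and apply the fact in Section B.1. Each collected group is then accepted with probability at least $1/2$. So the expected duration of a task is at most some $\tau_0\lesssim1$.

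The allocation of each fresh vector depends only on vectors already seen, and the tests of a task involve only its own vectors. We may therefore give the tasks independent unlimited streams. The actual run agrees with this model until it leaves the loop.

Put $\tau=\lceil8K\tau_0\rceil$. Tasks exceed duration $\tau$ independently, each with probability at most $1/(8K)$. The probability that at least $2N$ of $4N$ tasks do so is at most $2^{4N}(8K)^{-2N}=(2K)^{-2N}$. Summing over $N=1,2,4,\dots$ gives less than $1/(2K)$. $\blacksquare$

We now work on the events of Section B.1 and Lemma 2, whose intersection has probability at least $1-1/K$. The loop makes at least $n-r$ attachments, and at most $\sum_{\ell\le h}2^{\ell+2}\tau$. Hence
$$n\lesssim2^h.\tag{11}$$

Each row belongs to at most one pivot, and each column to at most one set $J$. These receive attachments from their own task, from at most 1024 later tasks, and from Step 3. By (11), Step 3 attaches $\lesssim1$ columns and $\lesssim m/n$ rows to each pivot. This proves (ii).

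### B.4. Errors do not accumulate across levels

Let $\mathcal L_\ell$ be the set of $2^\ell$ pivots of level $\ell$, and let $\bar G_\ell$ be the mean of $G_x$ over it. Choose the representation of $Z$ so that $\bar G_h=0$.

**Lemma 3.** *We have $\sum_{\ell\le h}\sum_{x\in\mathcal L_\ell}\|G_x\|_F^2\lesssim\|Z_{\mathcal S}\|_F^2$.*

*Proof.* Let $y\in\mathcal L_{\ell+1}$ have parents $p_1,\dots,p_{256}$. Let $\zeta_y$ be the norm of $Z$ on the entries read by its task. Applying (6) through the eight layers of the tree gives
$$G_y=\sum_sG_{p_s}C_s+O^*(\zeta_y),\qquad\sum_sC_s=\mathrm{Id},$$
where $\|C_s-2^{-8}\mathrm{Id}\|\le2^{-8}(1.01^8-1)\le2^{-11}$. With $E_x=G_x-\bar G_\ell$, this becomes
$$G_y-\bar G_\ell=2^{-8}\sum_sE_{p_s}+\sum_sE_{p_s}(C_s-2^{-8}\mathrm{Id})+O^*(\zeta_y).\tag{12}$$

Take Euclidean norms over $y$, and write $\|E\|^2=\sum_{x\in\mathcal L_\ell}\|E_x\|_F^2$. Each row of $H_N$ is used at most four times. The $E_x$ sum to zero, so Theorem 3 bounds the first term by $2\cdot32\cdot2^{-8}\|E\|=\|E\|/4$. Since $\|H_N\|=256$, the second term is at most $2\cdot256\cdot2^{-11}\|E\|=\|E\|/4$.

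Define $f_0=0$ and
$$f_{\ell+1}^2=\sum_{y\in\mathcal L_{\ell+1}}\|G_y-\bar G_\ell\|_F^2=\sum_{y\in\mathcal L_{\ell+1}}\|G_y-\bar G_{\ell+1}\|_F^2+2^{\ell+1}\|\bar G_{\ell+1}-\bar G_\ell\|_F^2.\tag{13}$$
Then $\|E\|\le f_\ell$, and (12) gives $f_{\ell+1}\le f_\ell/2+\nu_{\ell+1}$, where $\nu_{\ell+1}^2\lesssim\sum_y\zeta_y^2$. Different tasks read disjoint entries, so the sequences satisfy $\|f\|\le2\|\nu\|\lesssim\|Z_{\mathcal S}\|_F$.

The means are controlled in the opposite direction, from level $h$ downward. Put $g_\ell=2^{\ell/2}\|\bar G_\ell\|_F$. We have $g_h=0$, and (13) gives $g_\ell\le(g_{\ell+1}+f_{\ell+1})/\sqrt2$. Hence $\|g\|\le\|f\|/(\sqrt2-1)$. The sum in the lemma is at most $\|f\|^2+\|g\|^2$. $\blacksquare$

### B.5. Proof of (iii)

Each task, finished or not, attaches at most $\tau$ rows and columns. Each pivot is a parent in at most 1024 tasks. By (6), (7) and Lemma 3, the sum of all $\|a_i\|^2$ and $\|b_j\|^2$ over these attachments is $\lesssim\rho^2\|Z_{\mathcal S}\|_F^2$.

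For the initial block and Step 3, use (5) and the counts following (11). Altogether,
$$\sum_i\|a_i\|^2\lesssim\rho^2\frac mn\|Z_{\mathcal S}\|_F^2,\qquad\sum_j\|b_j\|^2\lesssim\rho^2\|Z_{\mathcal S}\|_F^2.$$
With (4), this gives the lower bound:
$$\|Z\|_F^2\le2\sum_i\|a_i\|^2\sum_j\|v_j\|^2+2\sum_i\|u_i\|^2\sum_j\|b_j\|^2\lesssim\rho^2m\|Z_{\mathcal S}\|_F^2.$$

For the upper bound, write $Z=AV_1^T+U_1B^T$ with $V_1^TB=0$, so that $\|Z\|_F^2=\|A\|_F^2+\|B\|_F^2$. By (ii) and (4),
$$\|Z_{\mathcal S}\|_F^2\lesssim\frac{\mu r}n\|A\|_F^2+\frac mn\cdot\frac{\mu r}m\|B\|_F^2\lesssim\frac{\rho^2}n\|Z\|_F^2.\qquad\blacksquare$$

## APPENDIX C. PROOF OF THEOREM 6

**(i)** Let $J_i$ be the set of observed positions in row $i$. Since $\sigma>0$, the matrix $V_{1,J_i}$ has rank $r$. Otherwise some nonzero $e_i(V_1a)^T$ would vanish on $\mathcal S$. Call a row *heavy* if $|J_i|>r$. As $\sum_i(|J_i|-r)=r(n-r)$, the heavy rows contain at most $(r+1)r(n-r)$ observations.

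Given $B\in\mathbb R^{n\times r}$ with $V_1^TB=0$, form $Z=AV_1^T+U_1B^T$ as follows. On heavy rows take $A$ to be zero. On the other rows, choose it so that the observed entries of $Z$ vanish. Then
$$\sigma^2\|B\|_F^2\le\|Z_{\mathcal S}\|_F^2=\sum_{(i,j)\in\mathcal S,\ i\text{ heavy}}(U_1B^T)_{ij}^2.$$
Summing over an orthonormal basis of the $r(n-r)$-dimensional space of such $B$ gives $\sigma^2\le(r+1)\mu r/m$.

Some column $j$ has $\|V_1^Te_j\|^2\ge r/n$. It contains an observed entry $(i,j)$, because $\sigma>0$. The matrix $Z=e_ie_j^TV_1V_1^T$ then shows $L\ge r/n$.

**(ii)** Assume $\sigma>0$, and let $u,v$ be the unit singular vectors. By continuity we may assume that they have no zero entry. View $\mathcal S$ as a bipartite graph on the rows and columns, with vertex weights $w$ given by $u_i^2$ and $v_j^2$. The total weight is 2.

For a vertex set $F$, the matrix $Z^F_{ij}=u_iv_j(\mathbf 1_{i\in F}-\mathbf 1_{j\in F})$ lies in $\mathcal T$. If $F$ has row weight $p$ and column weight $q$, then $\|Z^F\|_F^2=p+q-2pq$. A proper connected component would give $\sigma=0$. As $|\mathcal S|=m+n-1$, the graph is a spanning tree.

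Take a weighted centroid $z$, that is, a vertex whose removal leaves components of weight at most 1. Let $F$ be such a component, joined to $z$ through its vertex $y$. Then $\|Z^F_{\mathcal S}\|_F^2=w_zw_y$, and $\|Z^F\|_F^2\ge(p+q)/2$ because $p+q\le1$. Summing over the components,
$$\sigma^2(1-w_z/2)\le w_z\sum_yw_y.$$
The set $F=\{z\}$ shows $L\ge\sum_yw_y$. Hence $\kappa\ge1/w_z-1/2\ge n/\mu-1/2$.

**(iii)** Condition on $\mathcal S$. Let $\bar u_i,\bar v_j$ be the first coordinates of $u_i,v_j$. The matrices $e_i\bar v^T$ and $\bar ue_j^T$ lie in $\mathcal T$. By the law of large numbers, $\|\bar u\|^2$ and $\|\bar v\|^2$ are of order $n$ with probability tending to 1. Since $d<2rn$, at least $n/2$ rows have at most $4r$ observations. Call these rows *light*.

Suppose first that some column $j$ has at least $\sqrt n$ observations. With probability tending to 1, the matrix $\bar ue_j^T$ gives $L\ge c/\sqrt n$, and a fixed light row gives $\sigma^2\le(\log n)/n$. The claim follows in this case.

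Otherwise, greedy selection yields at least $\sqrt n/(8r)$ light rows with disjoint sets of observed columns. Put $t=n^{-1/(9r)}$. By (c), $\mathbb P(|\bar v_j|\le t)\ge2t/K^2$ for large $n$. Each selected row therefore has $|\bar v_j|\le t$ on all its observed columns with probability at least $c\,n^{-4/9}$, independently of the others.

With probability tending to 1, some selected row has this property. Then $\sigma^2=O(t^2/n)$, and (i) gives $\kappa\ge c'n^{2/(9r)}\ge n^{1/(5r)}$ for large $n$. $\blacksquare$
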